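# Self-Tuning Calibration with Optimal Competitive Ratios for Online Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online optimization with $m$-strongly convex hitting costs, squared Mahalanobis switching costs of curvature at most $\beta$, and untrusted machine learning (ML) predictions of the optimal actions. The calibrator MLA-ROBD of Li, Yang and Ren has a competitive ratio bound that is linear in the prediction error $\rho$, for a trust parameter fixed in advance. We sharpen this bound and determine the optimal ratio exactly. It equals $F(\rho)=1+\sqrt{\beta\rho(2-m\rho)}-m\rho/2$ until it reaches the prediction-free ratio, and it is constant afterwards. We then give a single algorithm, ST-ROBD, that follows this curve without knowing $\rho$. It is $(1+\epsilon)$-competitive on perfect predictions. For every $\rho\ge 2\epsilon^2/\beta$, its cost is at most $F(\rho)\,\mathrm{OPT}+O(e_\infty^2/\epsilon)$, where $e_\infty$ is the largest error of a single prediction. No bound on the horizon, the action set or the errors is assumed. For fixed $m$ and $\beta$, the order $e_\infty^2/\epsilon$ is also optimal.

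## 1 Introduction

A data center that resizes its server pool, or a microgrid that schedules generation, pays both for operating at a poor point and for moving between points. Online convex optimization with switching costs models this tension. Its difficulty is that the best action today depends on costs that have not yet been revealed.

For strongly convex hitting costs and squared switching costs, regularized online balanced descent (R-OBD) has the best competitive ratio possible without predictions [1]. Li, Yang and Ren [2] extended it to MLA-ROBD, which also pulls each action toward an ML prediction with a trust parameter $\theta$. Their main theorem [2, Theorem 4.1] bounds its competitive ratio under prediction error $\rho$ by

$$
1+\frac12\left[\sqrt{\Big(1+\frac{\beta\theta}{m}\Big)^2+\frac{4\beta^2}{m\alpha}}-\Big(1+\frac{\beta\theta}{m}\Big)\right]+\frac{\beta\theta}{2}\rho , \tag{1}
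$$

where $\alpha$ and $\beta$ are the smallest and largest curvatures of the switching cost. To our knowledge, this is the best error-dependent guarantee known for the model.

Two questions remain. The first is whether (1) is the right dependence on $\rho$. The second is how to choose $\theta$, since $\rho$ is unknown and (1) diverges with $\rho$ for every $\theta>0$. Some divergence is unavoidable: an algorithm that beats R-OBD on perfect predictions cannot have a bounded ratio on arbitrary ones [3].

In this paper, we answer both questions. We first improve (1) for a fixed trust parameter. The new bound removes the condition number $\beta/\alpha$ and subtracts a square term, so it is smaller even when $\alpha=\beta$ (Theorem 3.2). With the best trust parameter it equals $F(\rho)$, and no algorithm, deterministic or randomized, does better (Theorem 5.1).

Our main result removes the need to choose $\theta$. The algorithm ST-ROBD (Self-Tuning R-OBD) satisfies the optimal linear bound for *all* $\theta\in[0,\bar\theta]$ at once, up to a multiple of the largest squared error in *one* round (Theorem 4.2). The range includes $\theta=0$. Thus persistently wrong predictions cost only an additive constant beyond the optimal prediction-free guarantee, provided that the individual errors are bounded. This additive term has the optimal dependence on $\bar\theta$ (Theorem 5.2). On a bounded action set, the cap $\bar\theta$ can be dropped too (Theorem 4.4).

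The idea behind these results is to treat the algorithm's own actions as forecasts of the offline optimum. A continuum of competitive guarantees then follows from three inequalities, which two adaptive weights can enforce.

## 2 Problem Formulation

An agent starts at a point $x_0$ of a closed convex set $\mathcal X\subseteq\mathbb R^d$. In round $t=1,\dots,T$, it observes a hitting cost $f_t$ and a prediction $\tilde x_t\in\mathcal X$, and then chooses $x_t\in\mathcal X$. Its total cost is

$$
\mathrm{ALG}=\sum_{t=1}^T f_t(x_t)+c(x_t,x_{t-1}).
$$

The offline optimal actions are $x_1^*,\dots,x_T^*$, with $x_0^*=x_0$, and their cost is $\mathrm{OPT}$.

**Assumptions.** We use the model of [2]. Each $f_t$ is non-negative, continuous and $m$-strongly convex in the Euclidean norm $\|\cdot\|_2$. It need not be differentiable. The switching cost is $c(x,x')=(x-x')^\top Q(x-x')$, where $Q$ is symmetric with extreme eigenvalues $0<\alpha/2\le\beta/2$. Our upper bounds hold for every realized sequence, so predictions may depend on earlier actions.

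We work with the inner product $\langle x,x'\rangle=\frac2\beta x^\top Qx'$ and its norm $\|\cdot\|$. Then $c(x,x')=\frac\beta2\|x-x'\|^2$. Since $\|x\|\le\|x\|_2$, each $f_t$ is also $m$-strongly convex in this norm.

**Performance metrics.** We use a total and a per-round measure of error.

**Definition 1 (Prediction error).** Let

$$
E=\sum_t\|\tilde x_t-x_t^*\|_2^2,\qquad e_\infty=\max_t\|\tilde x_t-x_t^*\|_2 .
$$

As in [2], the predictions are *$\rho$-accurate* if $E\le\rho\,\mathrm{OPT}$. We also write $e_t=\|\tilde x_t-x_t^*\|$, so that $\sum_te_t^2\le E$ and $e_t\le e_\infty$.

**Definition 2 (Competitive ratio).** $\mathrm{CR}_\rho$ is the least $C$ such that $\mathbb E[\mathrm{ALG}]\le C\cdot\mathrm{OPT}$ for all instances and all $\rho$-accurate predictions. An algorithm is *$C$-consistent* if $\mathrm{CR}_0\le C$.

**The optimal curve.** For $\theta\ge0$, let $\gamma_\theta$ be the positive solution of

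$$
\beta/\gamma=m+m\gamma+\beta\theta , \tag{2}
$$

and put

$$
\rho_\theta=\frac{2\gamma_\theta^2}{\beta+m\gamma_\theta^2},\qquad \kappa=1+\gamma_0=\frac{1+\sqrt{1+4\beta/m}}2 .
$$

Both $\gamma_\theta$ and $\rho_\theta$ decrease continuously to $0$ as $\theta\to\infty$. Also $\gamma_\theta<1/\theta$ and $m\gamma_0=\beta/\kappa$. The quantity $1+\gamma_\theta+\beta\theta\rho/2$ is exactly (1) with $\beta^2/\alpha$ replaced by $\beta$. Define

$$
F(\rho)=\inf_{\theta\ge0}\Big\{1+\gamma_\theta+\frac{\beta\theta}2\rho\Big\}=
\begin{cases}1+\sqrt{\beta\rho(2-m\rho)}-m\rho/2,&\rho\le\rho_0,\\ \kappa,&\rho\ge\rho_0.\end{cases} \tag{3}
$$

To check the formula, eliminate $\theta$ using (2). The derivative of the objective with respect to $\gamma_\theta$ is $1-\rho/\rho_\theta$. Hence for $0<\rho\le\rho_0$ the minimizer satisfies $\rho_\theta=\rho$, and for $\rho\ge\rho_0$ it is $\theta=0$.

## 3 A Fixed-Trust Calibrator

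We begin with an inequality that holds for any regularized algorithm, and use it to improve the bound for MLA-ROBD.

### 3.1 Calibration as Forecasting

In round $t$, the agent has two guesses for $x_t^*$, which we call *anchors*:

$$
p_{1,t}=\arg\min_{x\in\mathcal X}f_t(x),\qquad p_{2,t}=\tilde x_t .
$$

Its own action is a third guess, with error $z_t=x_t-x_t^*$. Let

$$
Z=\sum_t\|z_t\|^2,\qquad V=\sum_t\|p_{1,t}-x_t^*\|^2,\qquad S=\sum_tc(x_t^*,x_{t-1}^*).
$$

Strong convexity and non-negativity of the hitting costs give

$$
S+\tfrac m2V\le\mathrm{OPT}. \tag{4}
$$

**Lemma 3.1.** *Suppose that $x_t$ minimizes $f_t(x)+c(x,x_{t-1})+\psi_t(x)$ over $\mathcal X$, where $\psi_t$ is convex and differentiable. Let $\Delta_t=-\langle\nabla\psi_t(x_t),z_t\rangle$. Then*

$$
\mathrm{ALG}\le\mathrm{OPT}+\sqrt{2\beta SZ}-\frac m2Z+\sum_t\Delta_t . \tag{5}
$$

*Consequently, for every $\theta\ge0$,*

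$$
\mathrm{ALG}\le(1+\gamma_\theta)\mathrm{OPT}+\frac{\beta\theta}2E+\sum_t\mathcal R_t(\theta), \tag{6}
$$

*where, with $w_1=m\gamma_\theta$ and $w_2=\beta\theta$,*

$$
\mathcal R_t(\theta)=\Delta_t+\sum_{i=1}^2\frac{w_i}2\big(\|z_t\|^2-\|p_{i,t}-x_t^*\|^2\big).
$$

MLA-ROBD with parameters $(\lambda_1,\lambda_2,\lambda_3)=(1,m\gamma_\theta/\beta,\theta)$ is the case

$$
\psi_t(x)=\frac{m\gamma_\theta}2\|x-p_{1,t}\|^2+\frac{\beta\theta}2\|x-p_{2,t}\|^2 .
$$

**Theorem 3.2.** *For all $\theta,\rho\ge0$, MLA-ROBD with these parameters satisfies*

$$
\mathrm{CR}_\rho\le1+\gamma_\theta+\frac{\beta\theta}2\rho-\frac{\beta\theta\gamma_\theta^2}{2\beta-m\gamma_\theta}\Big(1-\sqrt{\rho/\rho_\theta}\Big)^2 . \tag{7}
$$

*In particular, for every $\rho>0$ some $\theta$ gives $\mathrm{CR}_\rho\le F(\rho)$.*

Both results are proved in Appendix A. The bound (7) is strictly smaller than (1) whenever $\alpha<\beta$. When $\alpha=\beta$, it is strictly smaller for every $\theta>0$ and $\rho\ne\rho_\theta$. The table evaluates the bounds at the parameters of the case study in [2], namely $m=1$, $\alpha=\beta=10$ and $\theta=0.5$.

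| $\rho$ | 0 | 0.05 | 1 | 10 |
|---|---|---|---|---|
| Bound (1) | 2.36 | 2.48 | 4.86 | 27.36 |
| Bound (7) | 1.86 | 2.31 | 4.55 | 16.59 |
| $F(\rho)$ | 1 | 1.96 | 3.70 | 3.70 |

### 3.2 Limitations

A fixed trust parameter pays for the same mistake in every round. Take $\mathcal X=\mathbb R$, $x_0=0$, $f_t(x)=\frac m2x^2$ and $\tilde x_t=1$ for all $t$. Then $\mathrm{OPT}=0$ and $e_\infty=1$. For any $\theta>0$, MLA-ROBD converges to a nonzero point and pays $\Omega(T)$. The algorithm of the next section pays $O(1)$ on this instance.

## 4 ST-ROBD: A Self-Tuning Calibrator

### 4.1 Overview of ST-ROBD

Suppose that an algorithm could ensure

$$
\sum_t\Delta_t\le0,\qquad Z\le V,\qquad Z\le\sum_te_t^2 .
$$

Then the remainder in (6) would be non-positive for every $\theta$, and the algorithm would be $F(\rho)$-competitive for every $\rho$. The last two conditions say that its actions forecast the optimum at least as well as either anchor. ST-ROBD therefore raises the weight of an anchor that has forecast better than the actions, and lowers it otherwise.

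There are two obstacles. The target $x_t^*$ is never revealed, and the scale of the errors is unknown.

### 4.2 Estimating the Offline Optimum

In round $t$, we solve the past problem with its endpoint fixed at the current prediction:

$$
(\hat x_{s|t})_{s<t}=\arg\min_{u_1,\dots,u_{t-1}\in\mathcal X}\ \sum_{s=1}^{t-1}f_s(u_s)+\sum_{s=1}^tc(u_s,u_{s-1}),\qquad u_0=x_0,\quad u_t=\tilde x_t . \tag{8}
$$

**Lemma 4.1.** *Let $q=1-1/\kappa$. For $1\le s<t\le T$, we have $\|\hat x_{s|t}-x_s^*\|\le q^{t-s}e_t$.*

Exponential decay of this kind is known for smooth costs [4]. Appendix B gives a short proof that allows constraints and non-smooth costs.

### 4.3 The Calibrator

Let $\Pi_R$ be the projection onto $\{x:\|x\|\le R\}$. Let $H_R(x)=\frac12\|x\|^2-\frac12(\|x\|-R)_+^2$ be the Huber function, which is convex with gradient $\Pi_R$. Given a cap $\bar\theta>0$, set

$$
B_1=\beta/\kappa,\qquad B_2=\beta\bar\theta,\qquad B=B_1+B_2,\qquad n=\lceil3\kappa\rceil .
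$$

**Algorithm 1 (ST-ROBD).** Start with radius $r_0=0$ and epoch start $\tau=1$. In round $t$:

1. Observe $f_t$ and $\tilde x_t$, and solve (8).
2. Let $M_t=\|\hat x_{t-n|t}-\tilde x_{t-n}\|$, with $M_t=0$ for $t\le n$. If $M_t>\frac34r_{t-1}$, set $r_t=2M_t$ and start a new epoch with $\tau=t$. Otherwise set $r_t=r_{t-1}$. Put $R_t=3r_t$.
3. For $i=1,2$, set $w_{i,t}=0$ if $r_t=0$. Otherwise set
$$
\hat G_{i,t}=\sum_{s=\tau}^{t-1}\Big(\big\langle g_{i,s},\Pi_{R_t}(x_s-\hat x_{s|t})\big\rangle-\tfrac12\|g_{i,s}\|^2\Big),\qquad
w_{i,t}=B_i\min\Big\{1,\exp\Big(\frac{\hat G_{i,t}}{5\kappa R_t^2}\Big)\Big\}.
$$
4. Play
$$
x_t=\arg\min_{x\in\mathcal X}\ f_t(x)+c(x,x_{t-1})+\sum_{i=1}^2w_{i,t}H_{R_t}(x-p_{i,t})+B\big(\|x-\tilde x_t\|-r_t\big)_+^2 .
$$
5. Record $g_{i,t}=\Pi_{R_t}(x_t-p_{i,t})$ for $i=1,2$.

The score $\hat G_{i,t}$ is a clipped estimate of how much better anchor $i$ has forecast than the algorithm. The radius $r_t$ tracks the scale of the prediction errors. The last penalty in Step 4 pays for the clipping.

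### 4.4 Competitive Ratio

**Theorem 4.2 (Main theorem).** *For every instance and every sequence of predictions, ST-ROBD satisfies*

$$
\mathrm{ALG}\le\min_{0\le\theta\le\bar\theta}\Big\{(1+\gamma_\theta)\,\mathrm{OPT}+\frac{\beta\theta}2E\Big\}+430\,\beta(1+\kappa\bar\theta)\,e_\infty^2 .
$$

The proof is in Appendix C. The best trust parameter is chosen in hindsight with no multiplicative loss. The additive term does not depend on $T$, $\mathrm{OPT}$, $d$, $\alpha$ or the size of $\mathcal X$.

**Corollary 4.3.** *Let $\epsilon>0$, $\bar\theta=1/\epsilon$ and $A=430\beta(1+\kappa/\epsilon)$. Then ST-ROBD is $(1+\epsilon)$-consistent, and $\mathrm{ALG}\le\kappa\,\mathrm{OPT}+Ae_\infty^2$ for arbitrary predictions. For $\rho$-accurate predictions,*

$$
\mathrm{ALG}\le F(\rho)\,\mathrm{OPT}+Ae_\infty^2\qquad\text{whenever }\rho\ge2\epsilon^2/\beta .
$$

*For smaller $\rho$, the same holds with $F(\rho)+\epsilon$ in place of $F(\rho)$.*

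The additive term matters when the error is concentrated in a few rounds, and there a well-tuned bound (7) can be smaller. It is negligible whenever $e_\infty^2=o(\mathrm{OPT})$.

If $\mathcal X$ has finite Euclidean diameter $\omega>0$, neither clipping nor a cap is needed. The *bounded variant* uses $\psi_t(x)=\sum_i\frac{w_{i,t}}2\|x-p_{i,t}\|^2$, with

$$
w_{i,t}=\frac\beta\kappa\exp\Big(\frac1{10\kappa\omega^2}\sum_{s<t}\big(\|x_s-\hat x_{s|t}\|^2-\|p_{i,s}-\hat x_{s|t}\|^2\big)\Big).
$$

**Theorem 4.4.** *The bounded variant satisfies, for all $\theta\ge0$ simultaneously,*

$$
\mathrm{ALG}\le(1+\gamma_\theta)\,\mathrm{OPT}+\frac{\beta\theta}2E+5\beta\omega^2\big(2+\kappa\theta\ln(1+\kappa\theta)\big).
$$

The proof is in Appendix D. Thus one algorithm with no trust parameter has ratio $F(\rho)$ at every $\rho>0$, up to a constant that depends on $\rho$ but not on $T$. Its cost never exceeds $\kappa\,\mathrm{OPT}+10\beta\omega^2$.

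## 5 Optimality Analysis

We now give lower bounds for the ratio and for the additive term. Both hold for randomized algorithms that know the horizon.

### 5.1 The Ratio

**Theorem 5.1.** *Suppose that $x_0$ is an interior point of $\mathcal X$. Let $\rho>0$, $C<F(\rho)$ and $A\ge0$. For every online algorithm, there is an instance with $\rho$-accurate predictions and $e_\infty\le1$ on which $\mathbb E[\mathrm{ALG}]>C\cdot\mathrm{OPT}+A$.*

The proof is in Appendix E. With Theorem 3.2, it shows that the optimal value of $\mathrm{CR}_\rho$ is exactly $F(\rho)$, for every $m$, $Q$ and $d$. (At $\rho=0$, following the predictions gives $F(0)=1$.) Since $A$ is arbitrary, the ratio $F(\rho)$ obtained in Corollary 4.3 and Theorem 4.4 cannot be lowered either, even by an algorithm that is told $\rho$.

### 5.2 The Additive Term

**Theorem 5.2.** *Let $\mathcal X=\mathbb R^d$ and $0<\epsilon\le\frac{\beta}{4(m+\beta)}$. Every $(1+\epsilon)$-consistent algorithm has an instance with $\mathrm{OPT}=0$, $e_\infty=1$ and $\mathbb E[\mathrm{ALG}]\ge\frac{\beta}{32\epsilon}$.*

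This is a quantitative form of the impossibility result in [3], and it is proved in Appendix F. If such an algorithm satisfies $\mathbb E[\mathrm{ALG}]\le C\cdot\mathrm{OPT}+Ae_\infty^2$ with any finite $C$, then $A\ge\beta/(32\epsilon)$. Corollary 4.3 matches this up to a factor $O(\kappa)$ that does not depend on $\epsilon$.

## 6 Related Works

Without predictions, Goel et al. [1] found the optimal ratio for strongly convex costs, and He et al. [5] recently found it for convex costs with quadratic growth. Lemma 3.1 builds on the one-step inequality and quadratic potential of [1, 2]. Theorem 5.1 refines the instance of [1] in which the minimizer rests and then jumps. We add kinks that force the offline optimum to stay close to the predictions.

Untrusted action predictions have mostly been studied for metric switching costs [3, 6, 7]. For squared costs, Li et al. [8] guarantee a factor $1+\lambda$ against a given expert by projecting the predictions, assuming smooth hitting costs. Zhang et al. [9] combine two experts on a bounded domain, losing $O(1)$ against one and $O(\sqrt{T\log T})$ against the other. Their method could combine two trust levels. Theorem 4.2 covers a continuum of levels on unbounded domains, with no dependence on $T$. Online tuning of a trust parameter was proposed by Li et al. [10] for linear quadratic control with predicted disturbances.

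Several of our tools come from online learning. Choosing actions so that a weighted sum of constraint violations cannot grow is the principle of approachability [11] and defensive forecasting [12]. Constant regret for the squared loss is classical [13], and Li and Zhang [14] also use curvature to run exponential weights at a fixed rate under switching costs. Clipping at an observed scale follows Cutkosky [15]. What we add is the reduction from competitive analysis to forecasting the offline optimum, and its analysis when that target is never observed.

## 7 Conclusion

We determined the optimal competitive ratio for every level of prediction error under squared switching costs. We also showed that one algorithm attains it across error levels, at an additive price set by the single worst prediction. The dependence of this price on $\kappa$ remains open, and we have not optimized its numerical constant. ST-ROBD solves a convex program over the whole past in each round, so a version with bounded memory would also be useful.

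# Appendix

## A Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* The function $h_t=f_t+c(\cdot,x_{t-1})$ is $(m+\beta)$-strongly convex. Compare the minimizer $x_t$ of $h_t+\psi_t$ with the feasible point $x_t-sz_t$, and let $s\downarrow0$. This gives

$$
h_t(x_t)\le h_t(x_t^*)-\frac{m+\beta}2\|z_t\|^2+\Delta_t .
$$

Next, expand

$$
c(x_t^*,x_{t-1})=c(x_t^*,x_{t-1}^*)-\beta\langle x_t^*-x_{t-1}^*,z_{t-1}\rangle+\frac\beta2\|z_{t-1}\|^2 ,
$$

and sum over $t$. Since $z_0=0$, the terms $\frac\beta2(\|z_{t-1}\|^2-\|z_t\|^2)$ have a non-positive sum. By Cauchy–Schwarz, the inner products contribute at most $\sqrt{2\beta SZ}$. This proves (5).

By the AM–GM inequality and (2),

$$
\sqrt{2\beta SZ}-\frac m2Z\le\gamma_\theta S+\frac12\Big(\frac\beta{\gamma_\theta}-m\Big)Z=\gamma_\theta S+\frac{w_1+w_2}2Z .
$$

Therefore

$$
\mathrm{ALG}\le\mathrm{OPT}+\gamma_\theta\Big(S+\frac m2V\Big)+\frac{\beta\theta}2\sum_te_t^2+\sum_t\mathcal R_t(\theta),
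$$

and (6) follows from (4). ∎

*Proof of Theorem 3.2.* Write $\gamma=\gamma_\theta$, $a=m\gamma$, $b=\beta\theta$ and $k=\beta/\gamma+m\gamma$. By (2),

$$
m+2a+2b=k+b=(2\beta-m\gamma)/\gamma .
$$

For this regularizer,

$$
\Delta_t=-(a+b)\|z_t\|^2+a\langle p_{1,t}-x_t^*,z_t\rangle+b\langle p_{2,t}-x_t^*,z_t\rangle .
$$

So (5) and Cauchy–Schwarz give

$$
\mathrm{ALG}-\mathrm{OPT}\le\big(\sqrt{2\beta S}+a\sqrt V+b\sqrt E\big)\sqrt Z-\frac{k+b}2Z .
$$

By Cauchy–Schwarz and (4),

$$
\sqrt{2\beta S}+a\sqrt V\le\sqrt{2(\beta+m\gamma^2)\mathrm{OPT}}=\sqrt{2k\gamma\,\mathrm{OPT}} .
$$

Use $E\le\rho\,\mathrm{OPT}$ and maximize over $\sqrt Z$. Then $\mathrm{ALG}-\mathrm{OPT}$ is at most $\mathrm{OPT}$ times

$$
\frac{\big(\sqrt{k\gamma}+b\sqrt{\rho/2}\big)^2}{k+b}=\gamma+\frac{b\rho}2-\frac b{k+b}\Big(\sqrt\gamma-\sqrt{k\rho/2}\Big)^2 .
$$

Since $\rho_\theta=2\gamma/k$, this is (7). The last claim follows from (3). ∎

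## B Proof of Lemma 4.1

Put $D_s=\hat x_{s|t}-x_s^*$, with $D_0=0$ and $D_t=\tilde x_t-x_t^*$. For $1\le s<t$, the $s$-th point of either trajectory minimizes

$$
f_s(x)+\tfrac\beta2\|x-u_{s-1}\|^2+\tfrac\beta2\|x-u_{s+1}\|^2
$$

over $\mathcal X$, where $u_{s\pm1}$ are its neighbors on that trajectory. The two objectives are $(m+2\beta)$-strongly convex and differ by an affine function. Evaluating each at the other's minimizer and adding gives

$$
(m+2\beta)\|D_s\|^2\le\beta\langle D_{s-1}+D_{s+1},D_s\rangle .
$$

Now $q+1/q=2+\frac1{\kappa(\kappa-1)}=2+m/\beta$. Hence

$$
(q+1/q)\|D_s\|\le\|D_{s-1}\|+\|D_{s+1}\| .
$$

Thus $\|D_{s-1}\|\le q\|D_s\|$ implies $\|D_s\|\le q\|D_{s+1}\|$. Induction from $D_0=0$ proves the lemma. ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

By (6), it suffices to bound $\sum_t\mathcal R_t(\theta)$ for a fixed $\theta\in[0,\bar\theta]$. The corresponding weights $w_1=m\gamma_\theta$ and $w_2=\beta\theta$ satisfy $w_i\in[0,B_i]$. Define

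$$
\bar z_t=\Pi_{R_t}z_t,\qquad \ell_{i,t}=\langle g_{i,t},\bar z_t\rangle-\tfrac12\|g_{i,t}\|^2 .
$$

We prove three lemmas, which control the clipping, the weights and the radii in turn.

**Lemma C.1.** *In every round,*

$$
\mathcal R_t(\theta)\le\sum_{i=1}^2\big(w_i\ell_{i,t}-w_{i,t}\langle g_{i,t},\bar z_t\rangle\big)+5B(e_t-r_t)_+^2 .
$$

*Proof.* We omit the index $t$ where possible. Put

$$
\delta=\|z-\bar z\|=(\|z\|-R)_+,\qquad a=(\|x-\tilde x\|-r)_+,\qquad b=(e_t-r)_+ .
$$

Fix $i$ and let $y=x-p_i$, so that $g_i=\Pi_Ry$. The projection property gives $\langle y-g_i,\bar z-g_i\rangle\le0$. Therefore

$$
\|g_i-z\|^2-\|y-z\|^2=-\|y-g_i\|^2+2\langle y-g_i,z-g_i\rangle\le-\|y-g_i\|^2+2\delta\|y-g_i\|\le\delta^2 .
$$

Since $y-z=x^*-p_i$, it follows that

$$
\tfrac12\big(\|z\|^2-\|p_i-x^*\|^2\big)\le\langle g_i,z\rangle-\tfrac12\|g_i\|^2+\tfrac12\delta^2 .
$$

The gradient of the last penalty in Step 4 is $2Ba(x-\tilde x)/\|x-\tilde x\|$, or zero if $a=0$. Its inner product with $z$ is at least $2Ba(\|x-\tilde x\|-e_t)\ge2Ba(a-b)$. Thus

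$$
\mathcal R_t(\theta)\le\sum_i\Big((w_i-w_{i,t})\langle g_i,z\rangle-\frac{w_i}2\|g_i\|^2\Big)+\frac B2\delta^2-2Ba(a-b).
$$

Because $|w_i-w_{i,t}|\le B_i$ and $\|g_i\|\le R$, replacing $z$ by $\bar z$ in the sum costs at most $BR\delta$. Moreover $\|z\|\le2r+a+b$, so $\|z\|^2\le R^2+2(a+b)^2$. This gives

$$
R\delta+\tfrac12\delta^2=\tfrac12(\|z\|^2-R^2)_+\le(a+b)^2 .
$$

The lemma follows from $(a+b)^2-2a(a-b)=5b^2-(a-2b)^2\le5b^2$. ∎

The next lemma concerns one anchor, so we omit $i$. We state it for a general weight function in order to reuse it in Appendix D.

**Lemma C.2.** *Consider an epoch $I$ on which $R_t=R>0$, and let $\eta=1/(5\kappa R^2)$. Suppose that $w_t=\varphi(\eta\hat G_t)$, where $\varphi>0$ is non-decreasing and $\ln\varphi$ is $1$-Lipschitz. Then for every $w\ge0$,*

$$
\sum_{t\in I}\big(w\ell_t-w_t\langle g_t,\bar z_t\rangle\big)\le5\kappa R^2\sup_{s\in\mathbb R}\Big\{ws-\int_0^s\varphi\Big\}+\sum_{t\in I:\,e_t>R}R^2\sup\varphi .
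$$

*Proof.* All indices range over $I$. Let $G_t=\sum_{s\le t}\ell_s$, with the empty sum equal to zero. By the mean value theorem, there is a $\zeta_t$ between $G_{t-1}$ and $G_t$ such that

$$
\int_{G_{t-1}}^{G_t}\varphi(\eta G)\,dG=\bar w_t\ell_t,\qquad\text{where }\bar w_t=\varphi(\eta\zeta_t).
$$

The integrals telescope, so $\sum_t(w-\bar w_t)\ell_t\le\eta^{-1}\sup_s\{ws-\int_0^s\varphi\}$. It remains to bound

$$
\sum_t\big(\bar w_t\ell_t-w_t\langle g_t,\bar z_t\rangle\big)=\sum_t(\bar w_t-w_t)\langle g_t,\bar z_t\rangle-\frac12\sum_t\bar w_t\|g_t\|^2 . \tag{9}
$$

A round with $e_t>R$ contributes at most $R^2\sup\varphi$ to the first sum on the right. We show that the negative sum absorbs all the other rounds.

Let $Y_t=\sum_{s\le t}q^{t-s}\|g_s\|$, so that $Y_t\le\kappa R$. Suppose that $e_t\le R$. Lemma 4.1 and the non-expansiveness of $\Pi_R$ give

$$
|\hat G_t-G_{t-1}|\le R\sum_{s<t}q^{t-s}\|g_s\| .
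$$

Also $|\zeta_t-G_{t-1}|\le|\ell_t|\le\frac32R\|g_t\|$. Hence

$$
|\ln(w_t/\bar w_t)|\le\tfrac32\eta RY_t\le0.3 .
$$

Since $\exp(s)-1\le\frac43s$ on $[0,0.3]$, we get $|\bar w_t-w_t|\le2\eta RY_t\bar w_t$. Therefore

$$
(\bar w_t-w_t)\langle g_t,\bar z_t\rangle\le\frac2{5\kappa}\,\bar w_tY_t\|g_t\| . \tag{10}
$$

Next, the weights $\bar w_t$ grow slowly. Indeed, $\ell_s=\frac12\|\bar z_s\|^2-\frac12\|\bar z_s-g_s\|^2\le R^2/2$. So for $s<t$,

$$
\zeta_t-\zeta_s\le(t-s+1)R^2/2\le(t-s)R^2,\qquad\text{and hence}\qquad\bar w_t\le\bar w_s\exp\Big(\frac{t-s}{5\kappa}\Big).
$$

Put $a_t=\sqrt{\bar w_t}\,\|g_t\|$ and

$$
\bar q=q\exp\Big(\frac1{10\kappa}\Big)\le\frac{1-1/\kappa}{1-1/(10\kappa)}\le1-\frac9{10\kappa}.
$$

Using $a_sa_t\le(a_s^2+a_t^2)/2$, we obtain

$$
\sum_t\bar w_tY_t\|g_t\|\le\sum_{s\le t}\bar q^{\,t-s}a_sa_t\le\frac{10\kappa}9\sum_ta_t^2 .
$$

The right sides of (10) therefore sum to at most $\frac49\sum_ta_t^2$. This is absorbed by the term $-\frac12\sum_ta_t^2$ in (9). ∎

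**Lemma C.3.** *The squared radii $r^2$ of the epochs sum to at most $8e_\infty^2$. Moreover,*

$$
\sum_{t:\,e_t>r_t}e_t^2\le\frac{100}9\kappa e_\infty^2 .
$$

*Proof.* We have $n\le4\kappa$ and $q^n\le\exp(-3)<1/20$. By Lemma 4.1, for $t+n\le T$,

$$
|M_{t+n}-e_t|\le e_{t+n}/20 . \tag{11}
$$

Thus every radius is at most $2.1e_\infty$. Each new radius exceeds $3/2$ times the previous one. So the squared radii sum to at most $\frac95(2.1e_\infty)^2\le8e_\infty^2$.

Call round $t$ *bad* if $e_t>r_t$. Step 2 ensures $M_t\le\frac34r_t$ in every round, so (11) gives

$$
e_t\le\tfrac45\max\{r_{t+n},e_{t+n}\}.
$$

Let $t<t'$ be consecutive bad rounds within one residue class modulo $n$. If $t'=t+n$, the maximum equals $e_{t'}$. Otherwise round $t+n$ is not bad, and $e_{t+n}\le r_{t+n}\le r_{t'}<e_{t'}$. In both cases $e_t\le\frac45e_{t'}$. Each of the $n$ residue classes therefore contributes at most $\frac{25}9e_\infty^2$. ∎

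*Proof of Theorem 4.2.* Sum Lemma C.1 over all rounds. When $R_t=0$, we have $g_{i,t}=0$ and only the last term of that lemma remains. On each epoch with positive radius, apply Lemma C.2 with $\varphi(s)=B_i\min\{1,\exp(s)\}$ and $w=w_i\in[0,B_i]$.

The expression $ws-\int_0^s\varphi$ is non-positive for $s\ge0$ and at most $B_i$ for $s<0$. A round with $e_t>R_t$ is bad and has $R_t^2\le e_t^2$. Hence, by Lemma C.3,

$$
\sum_t\mathcal R_t(\theta)\le45\kappa B\sum_{\text{epochs}}r^2+6B\sum_{t\text{ bad}}e_t^2\le\Big(360+\frac{200}3\Big)\kappa Be_\infty^2\le430\,\kappa Be_\infty^2 .
$$

Since $\kappa B=\beta(1+\kappa\bar\theta)$, the theorem follows from (6). ∎

*Proof of Corollary 4.3.* We have $\gamma_{\bar\theta}<\epsilon$ and $\rho_{\bar\theta}<2\epsilon^2/\beta$. The first two claims follow from the choices $\theta=\bar\theta$ and $\theta=0$.

If $\rho\ge\rho_{\bar\theta}$, the minimizer in (3) lies in $[0,\bar\theta]$, which gives the ratio $F(\rho)$. Otherwise the infimum in (3) may be restricted to $\theta\ge\bar\theta$, so $F(\rho)\ge1+\beta\bar\theta\rho/2$. The choice $\theta=\bar\theta$ then gives a ratio of at most $F(\rho)+\epsilon$. ∎

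## D Proof of Theorem 4.4

Treat the whole horizon as one epoch with $R=\omega$. All actions, anchors and estimates lie in $\mathcal X$. So $e_t\le R$, and every projection in the definitions of $g_{i,t}$, $\bar z_t$ and $\hat G_{i,t}$ is the identity. It follows that

$$
\mathcal R_t(\theta)=\sum_i\big(w_i\ell_{i,t}-w_{i,t}\langle g_{i,t},\bar z_t\rangle\big).
$$

The weights of the bounded variant are those of Lemma C.2 with $\varphi(s)=\frac\beta\kappa\exp(s)$, and the last sum in that lemma is empty. For this $\varphi$,

$$
\sup_s\Big\{ws-\int_0^s\varphi\Big\}=\frac\beta\kappa\,\chi\Big(\frac{\kappa w}\beta\Big),\qquad\chi(x)=x\ln x-x+1,\quad\chi(0)=1 .
$$

Thus $\sum_t\mathcal R_t(\theta)\le5\beta\omega^2\big(\chi(\gamma_\theta/\gamma_0)+\chi(\kappa\theta)\big)$. Finally, $\chi\le1$ on $[0,1]$, and $\chi(x)\le1+x\ln(1+x)$ for all $x\ge0$. Substituting into (6) completes the proof. ∎

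## E Proof of Theorem 5.1

**Reduction to a line.** Translate so that $x_0=0$, and first let $\mathcal X=\mathbb R^d$. Let $\nu$ be a Euclidean unit eigenvector of $Q$ with eigenvalue $\beta/2$. We use the $m$-strongly convex costs

$$
f_{p,u}(x)=\frac m2\|x-p\nu\|_2^2+K\big(|\nu^\top x-p|-u\big)_+ ,
$$

with $K=2\beta$. The total cost is a function of the coordinates $\nu^\top x_t$, plus a non-negative function of the orthogonal components that vanishes when they are zero. So the optimum lies on $\mathbb R\nu$, and projecting an algorithm onto this line does not increase its cost. We identify the line with $\mathbb R$.

**The instance.** By continuity of $F$, choose $\theta$ with $\rho_\theta<\rho$ and $F(\rho_\theta)>C$. Put $\gamma=\gamma_\theta$ and $\mu=\gamma/(1+\gamma)$. For a block length $L$, let

$$
u_j=\frac{\mu^{-j}-\mu^j}{\mu^{-L}-\mu^L},\qquad0\le j\le L .
$$

This sequence increases from $0$ to $1$.

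Let $p_0=0,p_1,\dots,p_N$ be a simple random walk on $\{-W,\dots,W\}$, reflected at the ends, and let $\sigma_i=p_i-p_{i-1}$. The instance has $N$ blocks of $L$ rounds. In round $j<L$ of block $i$, the cost is $f_{p_{i-1},u_j}$ and the prediction is $p_{i-1}$. In round $L$, the cost is $f_{p_i,0}$ and the prediction is $p_i$.

**The offline optimum.** We claim that the optimum plays $p_{i-1}+\sigma_iu_j$ in round $j$ of block $i$. By convexity, it suffices to check that

$$
\beta(x_{t+1}-2x_t+x_{t-1})\in\partial f_t(x_t)\quad\text{for all }t,\qquad\text{where }x_{T+1}=x_T .
$$

For $j=L$, the subdifferential is $[-K,K]$, and the left side has absolute value at most $2\beta$. For $j<L$, the subdifferential is $\sigma_i[mu_j,mu_j+K]$. The left side is $\sigma_i$ times

$$
\beta(u_{j+1}-2u_j+u_{j-1})=\frac{\beta u_j}{\gamma(1+\gamma)} .
$$

This number is at least $mu_j$ by (2). It is at most $\beta$ because the $u_j$ increase within $[0,1]$. The claim follows.

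Consequently $e_\infty\le1$, $\mathrm{OPT}=NO_L$ and $E=NE_L$, where

$$
E_L=\sum_{j<L}u_j^2,\qquad O_L=\frac m2E_L+\frac\beta2\sum_{j=1}^L(u_j-u_{j-1})^2 .
$$

We have $u_{L-j}\le\mu^j$, and $u_{L-j}\to\mu^j$ as $L\to\infty$. Dominated convergence gives

$$
E_L\to\frac{\gamma^2}{1+2\gamma},\qquad O_L\to\frac{\beta+m\gamma^2}{2(1+2\gamma)} .
$$

Hence

$$
\frac{E_L}{O_L}\to\rho_\theta,\qquad\frac{\beta}{2O_L}\to\frac{\beta(1+2\gamma)}{\beta+m\gamma^2}=F(\rho_\theta).
$$

Fix $L$ with $E_L\le\rho O_L$ and $\beta/2>CO_L$. Then fix $W$ with $(1-1/W)\beta/2>CO_L$.

**The online cost.** Let

$$
J(s)=\min_x\Big\{K|x|+\frac\beta2(s-x)^2\Big\}.
$$

This function is even and convex, and it equals $\beta s^2/2$ for $|s|\le K/\beta$. In the last round $t$ of block $i$, the algorithm pays at least $J(p_i-x_{t-1})$. If $|p_{i-1}|<W$, then $\sigma_i$ is a fair sign given everything before that round. With $s=x_{t-1}-p_{i-1}$, the conditional expected payment is at least

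$$
\tfrac12\big(J(1-s)+J(1+s)\big)\ge J(1)=\beta/2 .
$$

The long-run fraction of steps that the walk takes from $\pm W$ is $1/(2W)$. So $\mathbb E[\mathrm{ALG}]\ge N(1-1/W)\beta/2$ for large $N$. Thus $\mathbb E[\mathrm{ALG}]-C\cdot\mathrm{OPT}$ grows at least linearly in $N$, and for large $N$ it exceeds $A$ on some realization of the walk.

**General action sets.** Choose $\xi\in(0,1]$ with $[-\xi W,\xi W]\nu\subseteq\mathcal X$. Replace each cost $f$ by $\xi^2f(\cdot/\xi)$, and scale the predictions by $\xi$. This preserves $m$ and $\rho$, and the unconstrained optimum is now feasible. All the cost bounds scale by $\xi^2$. Since $\xi$ does not depend on $N$, the conclusion is unchanged. ∎

## F Proof of Theorem 5.2

We work on the line, as in Appendix E, with $T=2$. Put

$$
M=\frac\beta{4\epsilon}-\beta\ge m,\qquad y=2+\frac M\beta .
$$

The first round has cost $f_1(x)=\frac M2\|x\|_2^2$ and prediction $1$. Let $s$ be the coordinate of the algorithm's first action. We compare two continuations.

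In the first, the second round has cost $f_{y,0}$, now with $K=\beta y$, and prediction $y$. Any sequence with first action $s$ costs at least the convex function

$$
P(s)=\frac{M+\beta}2s^2+J(y-s).
$$

For $s\in[0,2]$,

$$
P(s)=P(1)+\frac{M+2\beta}2(s-1)^2,\qquad P(1)=\frac{M+2\beta}{8\epsilon}.
$$

So $P$ is minimized at $1$. The sequence $(1,y)$ costs exactly $P(1)$, hence it is optimal and the predictions are perfect. Consistency and Jensen's inequality give

$$
P(\mathbb Es)\le(1+\epsilon)P(1)=P(1/2).
$$

Since $P$ is strictly decreasing on $(-\infty,1]$, we conclude that $\mathbb Es\ge1/2$.

In the second continuation, $f_2=f_1$ and the prediction is $0$. Now $\mathrm{OPT}=0$ and $e_\infty=1$. The first action has the same distribution as before, so

$$
\mathbb E[\mathrm{ALG}]\ge\frac{M+\beta}2(\mathbb Es)^2\ge\frac\beta{32\epsilon}.
$$

∎
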